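\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SW}{\mathrm{SWAP}}

\begin{document}
\title{Optimal Trace Distance Estimation with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

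\begin{abstract}
We prove a tight tradeoff between samples and memory for trace distance estimation. Consider one-pass algorithms that retain $S$ qubits between samples, classical bits included. For such algorithms, estimating the trace distance of two unknown $d$-dimensional states with additive error $\varepsilon$ takes
\[
\Theta\!\left(\frac{d^2}{\varepsilon^2\log(S)\max\{1,\varepsilon^2\log^2(S)\}}\right)
\]
samples, provided that $\log^{13}(d)\le S\le d^{2-\gamma}$ and $d^{-1+\gamma}\le\varepsilon\le\varepsilon_0$. Here $\gamma>0$ is fixed and $\varepsilon_0$ is a small universal constant. Thus polylogarithmic memory already beats tomography, whereas the optimal sample complexity of Chen, Gao, and Wang (2026) can be attained only with $d^{2-o(1)}$ qubits. The estimator passes each sample through many probes. The lower bound controls the cyclic derivatives of the acceptance probability.
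\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The trace distance
\[
\dtr(\rho,\sigma)=\frac12\tr\abs{\rho-\sigma}
\]
is the largest advantage with which a measurement can tell the state $\rho$ from the state $\sigma$. Chen, Gao, and Wang \cite{CGW26}, matching a lower bound of Wang \cite{Wan26}, showed that estimating it in dimension $d$ with additive error $\varepsilon$ takes
\begin{equation}\label{eq:unrestricted}
\Theta\!\left(\frac{d^2}{\varepsilon^2\log^2(d)\max\{1,\varepsilon^2\log^2(d)\}}\right)
\end{equation}
samples. At constant error, this saves four logarithmic factors over tomography. Their estimator measures almost all of its samples jointly. Run as described, it holds nearly $d^2$ qubits in order to compare two states of only $\log_2(d)$ qubits each. This raises the question:
\[
\textit{How much memory does it take to beat tomography?}
\]

\paragraph{Upper bounds.}
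Tomography of both states gives $O(d^2/\varepsilon^2)$ samples \cite{OW16}. For states of rank $r$, the time-efficient estimator of \cite{WZ24} uses $\widetilde O(r^2/\varepsilon^5)$ samples. The sample count was reduced to $\widetilde O(r^2/\varepsilon^4)$ in \cite{CWZ25} and to $O(r^2/\varepsilon^2)$ in \cite{LT26}. The rate \eqref{eq:unrestricted} was first attained for $\sigma=\Id/d$, through spectrum estimation \cite{BST26}. That algorithm also uses a large joint measurement.

\paragraph{Lower bounds.}
The nearly quadratic lower bounds of \cite{FOW26,Wan26} apply to arbitrary measurements and do not depend on memory. Lower bounds for limited quantum memory are known for other tasks, including shadow tomography, purity estimation, and stabilizer testing \cite{CCHL22,LLT26,AS26}; see also \cite{TS26}. These results typically leave classical memory free.

We charge for all memory, as in classical streaming estimation \cite{ABIS19,AMNW22}. The closest result there is due to Lyu and Huang \cite{LH26}. With $S\ge C\log(k)$ bits, estimating Shannon entropy on $k$ symbols to small constant error takes $\Theta(k/\log\min\{S,k\})$ samples.

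\subsection{Main result}

A \emph{streaming algorithm with memory $S$} receives copies of $\rho\otimes\sigma$ one at a time. At each step it may apply any quantum channel, but it carries only $S$ qubits to the next step. Stored classical bits count toward $S$, and the memory may stay coherent throughout. Let $N(d,\varepsilon,S)$ be the least number of samples with which such an algorithm estimates $\dtr(\rho,\sigma)$ to within $\varepsilon$, with probability at least $2/3$, for all states on $\mathbb C^d$. Put
\[
n_*(d,\varepsilon,S)=\frac{d^2}{\varepsilon^2\log(S)\max\{1,\varepsilon^2\log^2(S)\}}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $\varepsilon_0>0$ such that the following holds for every $\gamma\in(0,1/2]$ and all $d\ge d_0(\gamma)$.
\begin{enumerate}
\item[(i)] If $\log^{13}(d)\le S\le d^2$ and $d^{-1+\gamma}\le\varepsilon\le\varepsilon_0$, then $N(d,\varepsilon,S)=O_\gamma(n_*(d,\varepsilon,S))$.
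\item[(ii)] If $2\le S\le d^{2-\gamma}$ and $0<\varepsilon\le\varepsilon_0$, then $N(d,\varepsilon,S)=\Omega_\gamma(n_*(d,\varepsilon,S))$. This holds even under the promise $\sigma=\Id/d$.
\end{enumerate}
\end{theorem}

For small constant error, the sample complexity in the common range is $\Theta(d^2/\log^3(S))$. So $d^{0.01}$ qubits recover three of the four logarithms in \eqref{eq:unrestricted}, and $d^{1.99}$ qubits still do not recover the fourth.

With $S=\lceil\log^{13}(d)\rceil$, the estimator in part~(i) uses $O(d^2/(\varepsilon^2\log\log(d)))$ samples. Its only entangling gates are controlled partial swaps, and it applies polylogarithmically many of them per sample.

The lower bound extends to other properties.

\begin{corollary}\label{cor:memory}
\begin{enumerate}
\item[(i)] For $0<\varepsilon\le\varepsilon_0$, every streaming trace distance estimator with the sample complexity \eqref{eq:unrestricted} has memory at least $d^{2-o(1)}$. The same holds for estimating the sorted spectrum in total variation distance.
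\item[(ii)] Fix $\gamma\in(0,1/2]$, and let $d\ge d_0(\gamma)$ and $2\le S\le d^{2-\gamma}$. With memory $S$, estimating the von Neumann entropy, or the fidelity with $\Id/d$, to a sufficiently small constant error requires $\Omega_\gamma(d^2/\log^3(S))$ samples.
\end{enumerate}
\end{corollary}

At constant error, the exponent $2$ in part~(i) is best possible, since an algorithm can store all of its samples. Without a memory bound, entropy estimation to constant error takes $\Theta(d^2/\log^4(d))$ samples (see \cite[Section~1.2.1]{Wan26}). Hence sample-optimal entropy estimation to small constant error also requires memory $d^{2-o(1)}$.

\begin{remark}[Comparison with streaming entropy estimation \cite{LH26}]
Both tradeoffs depend on the logarithm of the memory. Classically, at constant error, $k^{\gamma}$ bits already attain the unrestricted sample complexity for any fixed $\gamma>0$. In the quantum problem, a factor of $\log(d)$ is lost until the memory is nearly large enough to describe the state.
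\end{remark}

Theorem~\ref{thm:main} does not address algorithms with free classical memory, nor the transition at $S=d^{2-o(1)}$. For $\varepsilon<d^{-1+\gamma}$, we match the lower bound only up to factors polylogarithmic in $d/\varepsilon$ (Remark~\ref{rem:single}). Table~\ref{tab:td} compares the bounds.

\begin{table}[ht]
\centering
\caption{Trace distance estimation at small constant error.}\label{tab:td}
\begin{tabular}{ccc}
\toprule
Memory & Sample Complexity & References\\
\midrule
Unrestricted & $O(d^2)$ & Implied by \cite{OW16}\\
Unrestricted & $\Theta(d^2/\log^4(d))$ & \cite{CGW26,Wan26}\\
\midrule
$\log^{13}(d)\le S\le d^{2-\gamma}$ & $\Theta(d^2/\log^3(S))$ & This Work\\
$S=d^{c}$, $0<c<2$ fixed & $\Theta(d^2/\log^3(d))$ & This Work\\
$S=\log^{c}(d)$, $c\ge13$ fixed & $\Theta(d^2/(\log\log(d))^3)$ & This Work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique overview}

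\paragraph{Fourier approximation.}
Density matrix exponentiation \cite{LMR14,KLL17} estimates
\begin{equation}\label{eq:chi}
\chi(a,b)=\frac1d\tr e^{i(a\rho+b\sigma)}
\end{equation}
with a single probe register. We therefore approximate the trace distance by an integral of $\chi$. Hein\"avaara's tracial joint spectral measure \cite{Hei23} makes this a problem about two commuting variables, and takes the place of the multiscale polynomial of \cite{CGW26}. If coefficients of size $e^{O(K)}$ are allowed, frequencies up to $t\asymp d/(\varepsilon\max\{1,\varepsilon K\})$ suffice.

\paragraph{Many probes on one stream.}
With $n$ samples, the signal at frequency $t$ is damped by $e^{-O(t^2/n)}$. Averaging $M=e^{O(K)}$ probes therefore permits $n\asymp t^2/K$. The difficulty is that the probes share their samples, and each probe disturbs them. We show that the normalized partial trace of one probe's circuit almost commutes with every other probe's circuit. This requires no bound on the eigenvalues of $\rho$ or $\sigma$.

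\paragraph{Cyclic derivatives.}
The lower bound uses moment matching and Haar-random conjugation, as do \cite{FOW26,Wan26}. We join the two hard spectra by a path on which the first $K$ moments are constant. Let $P$ be the Haar-averaged acceptance probability. Its change along the path is controlled by the derivatives
\[
\partial_{x_1x_2}\partial_{x_2x_3}\cdots\partial_{x_Kx_1}P
\]
with respect to matrix entries. Such a derivative inserts the $K$ edges of a cycle into the stream, in any of $K!$ orders.

\paragraph{Why one logarithm is lost.}
Two estimates use the memory bound. The first bounds the information retained about the earliest edge, and allows $K\asymp\log(S)$. The second gains a factor $(S/d^2)^{\Omega(r)}$ if, at some time, the edges seen so far form $r$ separate arcs. Only $e^{O(K)}$ orders keep the number of arcs bounded. Discarding the others saves a factor of about $\sqrt{K!}$, which has the effect of replacing $n$ by $n/K$.

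\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and quotes the tools we use. Section~\ref{sec:estimator} describes the estimator, and Section~\ref{sec:variance} analyzes its probes. Section~\ref{sec:lower} develops the lower bound. Section~\ref{sec:main} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:memory}. The appendices contain the approximation arguments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and streaming algorithms}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $E_{xy}=\lvert x\rangle\langle y\rvert$. The symbol $\norm{\cdot}$ is the operator norm of a matrix or the total variation norm of a measure. The letters $c,C$ denote positive universal constants that may change from line to line. A \emph{Ginibre matrix} is a square matrix of independent standard complex Gaussians.

A streaming algorithm with memory $S$ and $n$ samples consists of an $S$-qubit register in a fixed state, channels $\Phi_1,\dots,\Phi_n$, and a final measurement of the register. The channel $\Phi_t$ maps the register and the $t$-th sample to the register. The channels may depend arbitrarily on $t,d,\varepsilon,S$.

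\subsection{Approximation tools}

For an integer $K\ge2$, the Jackson kernel is the even probability density
\[
J_K(\vartheta)=\frac{3}{2\pi K(2K^2+1)}\left(\frac{\sin(K\vartheta/2)}{\sin(\vartheta/2)}\right)^4,\qquad\abs{\vartheta}\le\pi.
\]
It is a multiple of the squared Fej\'er kernel, so it has degree $2K-2$ and nonnegative Fourier coefficients. It also satisfies
\begin{equation}\label{eq:jackson}
\int_{-\pi}^{\pi}\vartheta^2J_K(\vartheta)\dd\vartheta\le\frac{C}{K^2},\qquad \pi J_K(0)\ge\frac K2.
\end{equation}

\begin{lemma}[{\cite[Theorem~1.4 and Lemma~1.6]{Hei23}}]\label{lem:hei}
For positive semidefinite matrices $\rho,\sigma$, there is a positive measure $\mu$ on $[0,\infty)^2$ with the following property. If $f$ is measurable and $f(x)/x$ is locally integrable, then for all real $a,b$,
\[
\int f(ax+by)\dd\mu(x,y)=\int_0^1\frac{1-u}{u}\tr f\bigl(u(a\rho+b\sigma)\bigr)\dd u.
\]
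\end{lemma}

\subsection{Probabilistic tools}

We use three standard facts.
\begin{enumerate}
\item[(P1)] Let $f$ be a bounded function of a Poisson process of total intensity $\nu$. If adding any point changes $f$ by at most $\delta$, then $\Var f\le\nu\delta^2$ \cite[Theorem~18.7]{LP17}.
\item[(P2)] Let $Z=\sum_ig_iA_i$, with independent real standard Gaussians $g_i$ and fixed Hermitian $D\times D$ matrices $A_i$. Then $\E\tr\exp(Z-\frac12\E Z^2)\le D$ \cite[Corollary~3.3 and Lemma~4.3]{Tro12}.
\item[(P3)] A Haar unitary $U$ of any dimension satisfies $\E\abs{\tr U}^{2p}\le p!$ for every positive integer $p$ \cite{Rai98}.
\end{enumerate}

\section{The estimator}\label{sec:estimator}

Write $\Delta=\rho-\sigma$. Given a weight $w:(0,t]\to[0,1]$ and an interval $I\subseteq(0,t]$, define
\[
A(I)=\frac1\pi\int_Iw(\tau)\,\frac{\tr(\Id-\cos(\tau\Delta))}{\tau^2}\dd\tau.
\]
The following approximation is proved in Appendix~\ref{app:fourier}.

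\begin{proposition}[Fourier approximation]\label{prop:fourier}
Let $d,K\ge2$ be integers and $0<\varepsilon\le1$. There are a frequency
\[
t=\Theta\!\left(\frac{d}{\varepsilon\max\{1,\varepsilon K\}}\right),
\]
a continuous weight $w:(0,t]\to[0,1]$, and a complex measure $m_*$ on $[-t,t]^2$ with $\norm{m_*}\le\varepsilon C^K$, such that all states $\rho,\sigma$ on $\mathbb C^d$ satisfy
\[
\abs*{\dtr(\rho,\sigma)-A((0,t])-\int(\chi-1)\dd m_*}\le\frac\varepsilon4.
\]
\end{proposition}

Algorithm~\ref{alg:cascade} estimates an integral of $\chi$. It returns zero when $m=0$.

\begin{algorithm}[ht]
\caption{$\mathsf{Cascade}(m,\nu,M;\rho,\sigma)$}\label{alg:cascade}
\begin{algorithmic}[1]
\Require A complex measure $m$ on $[-t,t]^2$, a rate $\nu\ge\max\{1,t\}$, and a number $M$ of probes.
\State For $k\in[M]$, independently draw $(a_k,b_k)$ from $\abs{m}/\norm{m}$. Let $\zeta_k$ be the phase of $m$ there.
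\State Set $\alpha_k=\arcsin(a_k/\nu)$, $\beta_k=\arcsin(b_k/\nu)$, and $c_k=\exp(\nu(2-\cos\alpha_k-\cos\beta_k))$.
\State Give each probe a control qubit in state $\lvert+\rangle$ and a register in state $\Id/d$.
\State Draw $L\sim\mathrm{Poisson}(2\nu)$.
\For{$s=1,\dots,L$}
\State Take a sample of $\omega_s$, chosen uniformly from $\rho,\sigma$. Set $\theta_{ks}=\alpha_k$ or $\beta_k$, respectively.
\State For $k=1,\dots,M$, apply $u_{ks}=\exp(i\theta_{ks}\SW_{ks})$, controlled on qubit $k$.
\State Discard the sample.
\EndFor
\State Measure Pauli $X$ or $Y$ on each control, chosen by independent fair coins.
\State Let $\xi_k$ be the $k$-th outcome times $2$ for $X$, or times $2i$ for $Y$.
\State \Return $\widehat z=\frac{\norm m}{M}\sum_k\zeta_kc_k\xi_k$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Bias and variance of the cascade]\label{prop:cascade}
With $g=t^2/\nu$, the output of Algorithm~\ref{alg:cascade} satisfies
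\[
\abs*{\E\widehat z-\int\chi\dd m}\le C\norm me^{Cg}\,\frac{M-1}{d},
\qquad
\Var\widehat z\le C\norm m^2e^{Cg}\left(\frac1M+\frac Md+\frac1\nu\right).
\]
If $M=1$ and the probe register starts in an arbitrary state $\omega$, then
\[
\E\widehat z=\int\tr(\omega e^{i(a\rho+b\sigma)})\dd m,\qquad\abs{\widehat z}\le2\norm me^{2g}.
\]
\end{proposition}

We express $A(I)$ through such integrals in two ways. If $\inf I>0$, let $m_I$ be the measure with density $d\,w(\tau)/(\pi\tau^2)$ on $I$, pushed forward by $\tau\mapsto(\tau,-\tau)$. Then
\begin{equation}\label{eq:band}
A(I)=\norm{m_I}-\operatorname{Re}\int\chi\dd m_I,\qquad\norm{m_I}\le\frac{d}{\inf I}.
\end{equation}
Near zero, the identity $1-\cos(\tau x)=\int_0^\tau x\sin(vx)\dd v$ gives
\begin{equation}\label{eq:low}
A((0,\tau_0])=\int_0^{\tau_0}\widetilde w(v)\operatorname{Im}\tr\bigl((\rho-\sigma)e^{iv\Delta}\bigr)\dd v,
\qquad
\widetilde w(v)=\int_v^{\tau_0}\frac{w(\tau)}{\pi\tau^2}\dd\tau\le\frac1v.
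\end{equation}
Since $\tr\Delta^2\le2$, the range $v\le\varepsilon/100$ contributes at most $\varepsilon/50$. Let $m_{\mathrm{low}}$ be the measure $\widetilde w(v)\dd v$ on $[\varepsilon/100,\tau_0]$, pushed forward by $v\mapsto(v,-v)$.

\begin{algorithm}[ht]
\caption{$\mathsf{StreamTraceDistance}(d,\varepsilon,S;\rho,\sigma)$}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters as in Theorem~\ref{thm:main}(i), and constants $c_1,C_2$ fixed in Section~\ref{sec:main}.
\State Set $M=\lfloor\min\{S/\log^2(d),d^{\gamma/2}\}\rfloor$ and $K=\lfloor c_1\log(M)\rfloor$.
\State Take $t,w,m_*$ from Proposition~\ref{prop:fourier}.
\State Set $\nu_*=t^2/K$, $\tau_0=d/\log^3(d)$, and $\tau_1=\sqrt{\nu_*}/\log(d)$.
\State \textbf{Low frequencies.} For $\omega=\rho,\sigma$, average $\lceil C_2\log^2(d)/\varepsilon^2\rceil$ runs of $\mathsf{Cascade}(m_{\mathrm{low}},\tau_0^2,1)$, with a sample of $\omega$ in the probe register. Estimate $A((0,\tau_0])$ by \eqref{eq:low}.
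\State \textbf{Middle frequencies.} For each $\tau=2^{-j}\tau_1>\tau_0$, $j\ge0$, put $I=(\max\{\tau_0,\tau/2\},\tau]$. Average $4^j$ runs of $\mathsf{Cascade}(m_I,\tau^2,M)$, and estimate $A(I)$ by \eqref{eq:band}.
\State \textbf{High frequencies.} Estimate $A((\tau_1,t])$ and $\int(\chi-1)\dd m_*$, each by one run of $\mathsf{Cascade}$ with rate $\nu_*$ and $M$ probes.
\State \Return the real part of the sum of these estimates.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} combines the pieces. Its runs use disjoint parts of the stream. Between runs, it keeps only counters and a running sum.

\section{Variance analysis}\label{sec:variance}

Condition on $L$, on the frequencies, and on the choices $\omega_1,\dots,\omega_L$ in Algorithm~\ref{alg:cascade}. Write $\langle\cdot\rangle$ for expectation in $\omega_1\otimes\cdots\otimes\omega_L$. All angles have modulus at most $\theta=\pi t/(2\nu)$. Define
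\[
U_k=u_{kL}\cdots u_{k1},\qquad T_k=\frac1d\tr_kU_k,
\]
where the partial trace is over the register of probe $k$. Thus $T_k$ is a contraction acting on the samples. It has the form of a transfer matrix of the Heisenberg spin chain.

Let $\widetilde U_k$ be the controlled version of $U_k$. Gates that share neither a probe nor a sample commute, so the whole circuit equals $\widetilde U_M\cdots\widetilde U_1$.

\subsection{Transfer operators}

\begin{lemma}[Influence of one sample]\label{lem:transfer}
For distinct probes $j,k$,
\[
\norm{[T_k,\widetilde U_j]}\le\frac{2L\theta^2}{d},
\qquad
\bigl\langle(T_k-\langle T_k\rangle)^\dagger(T_k-\langle T_k\rangle)\bigr\rangle\le\frac{L\theta^2}{d^2}.
\]
\end{lemma}

\begin{proof}
Fix $s$ and write $U_k=U^{>}u_{ks}U^{<}$. Expanding $u_{ks}$ gives
\begin{equation}\label{eq:influence}
T_k=\frac{\cos\theta_{ks}}{d}\tr_k(U^>U^<)+\frac{i\sin\theta_{ks}}{d}R_s,
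\qquad R_s=\tr_k(U^>\SW_{ks}U^<).
\end{equation}
The first term acts trivially on sample $s$.

Expand $U^>=\sum E_{ab}\otimes A_{ab}$ and $U^<=\sum E_{a'b'}\otimes B_{a'b'}$ over the probe register. The operators $A_{ab}$ and $B_{a'b'}$ act on different samples, so they commute. Hence
\[
R_s=\sum(E_{a'b'}E_{ab})_s\otimes B_{a'b'}A_{ab}.
\]
This is the product $U^<U^>$ with sample $s$ in the role of the probe. In particular, $R_s$ is unitary.

It follows that $\norm{[T_k,u_{js}]}\le2\theta^2/d$. Summing over $s$ by the Leibniz rule proves the first bound.

For the second, use the Efron--Stein argument in the semi-inner product $\langle A^\dagger B\rangle$ (cf.\ \cite{GB10,CGW26}). The partial expectation $\mathcal E_s$ over sample $s$ is the orthogonal projection onto operators acting trivially on that sample. These projections commute, so $1-\prod_s\mathcal E_s\preceq\sum_s(1-\mathcal E_s)$. By \eqref{eq:influence}, each $(1-\mathcal E_s)T_k$ has seminorm at most $\theta/d$.
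\end{proof}

\subsection{Proof of Proposition~\ref{prop:cascade}}

\begin{proof}
Put $\delta=2L\theta^2/d$. The variable $\xi_k$ estimates $O_k=2\lvert0\rangle\langle1\rvert$ on control $k$ without bias. Averaging $\widetilde U_k^\dagger O_k\widetilde U_k$ over the initial state of probe $k$ gives $T_k$. By Lemma~\ref{lem:transfer}, each earlier probe changes this operator by at most $\delta$. So, conditionally,
\begin{equation}\label{eq:first}
\abs{\E\xi_k-\langle T_k\rangle}\le(M-1)\delta.
\end{equation}

For $k<l$, evolve $O_l^\dagger O_k$ backward through the circuit. Averaging over probe $l$ turns it into $T_l^\dagger O_k$. Commute $T_l^\dagger$ past $\widetilde U_{l-1},\dots,\widetilde U_k$, at a cost of $\delta$ each. Averaging over probe $k$ then gives $T_l^\dagger T_k$, and each remaining probe costs $2\delta$. The second bound in Lemma~\ref{lem:transfer} and Cauchy--Schwarz now yield
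\begin{equation}\label{eq:second}
\abs*{\E\xi_k\overline{\xi_l}-\langle T_k\rangle\overline{\langle T_l\rangle}}\le2M\delta+L\theta^2/d^2\le3M\delta.
\end{equation}

Next average over $L$ and the $\omega_s$, keeping the frequencies fixed. We have $\E\delta\le Cg/d$. Moreover,
\[
\langle T_k\rangle=\frac1d\tr\prod_{s=L}^{1}(\cos\theta_{ks}\,\Id+i\sin\theta_{ks}\,\omega_s).
\]
Summing the Poisson series gives
\[
\E\langle T_k\rangle=\frac1d\tr\exp\bigl(\nu(\cos\alpha_k+\cos\beta_k-2)\Id+i(a_k\rho+b_k\sigma)\bigr)=\frac{\chi(a_k,b_k)}{c_k}.
\]

Regard the samples as the marked points of a Poisson process on $[0,1]$. Every factor in the product is a contraction, so inserting one factor changes $\langle T_k\rangle$ by at most $\theta^2+\theta/d$. By (P1),
\[
\Var\langle T_k\rangle\le2\nu(\theta^2+\theta/d)^2\le C(g^2/\nu+g/d^2).
\]
Together with \eqref{eq:second}, this gives
\[
\abs*{\E\xi_k\overline{\xi_l}-\frac{\chi(a_k,b_k)\overline{\chi(a_l,b_l)}}{c_kc_l}}\le C\left(\frac{gM}{d}+\frac{g^2}{\nu}\right).
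\]

Finally, $1-\cos\alpha\le\sin^2\alpha$ for $\abs\alpha\le\pi/2$, so $c_k\le e^{2g}$. Averaging \eqref{eq:first} over the frequencies proves the bias bound. Since the frequencies are independent and $\abs{\xi_k}=2$,
\[
\E\abs{\widehat z}^2\le\abs*{\int\chi\dd m}^2+C\norm m^2e^{Cg}\left(\frac1M+\frac Md+\frac1\nu\right).
\]
Subtracting $\abs{\E\widehat z}^2$ and using the bias bound proves the variance bound. For a single probe in state $\omega$, the Poisson computation applies with $\tr(\omega\,\cdot\,)$ in place of $\frac1d\tr$.
\end{proof}

\section{The lower bound}\label{sec:lower}

In this section $\sigma=\Id/d$, which the algorithm can prepare itself. Fix an algorithm with memory $S\ge1$, $n$ samples of $\rho$, and a binary output. Its acceptance probability is $P(\rho)=\Lambda(\rho^{\otimes n})$ for a linear functional $\Lambda$. So $P$ extends to a polynomial on complex $d\times d$ matrices. Let $\partial_{xy}$ be the derivative in direction $E_{xy}$.

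\subsection{Cyclic derivatives}

Let $\rho$ be a diagonal state with entries $\lambda_x$. Fix sets $V_1,\dots,V_K\subseteq[d]$, indexed cyclically, such that
\begin{equation}\label{eq:frame}
V_j\cap V_{j+1}=\varnothing,\qquad\abs{V_1}=\cdots=\abs{V_{K-1}}=q,\qquad1\le\abs{V_K}\le q.
\end{equation}
We call the pair $(V_j,V_{j+1})$ \emph{edge $j$}. Assume that $w_j=\min\{\lambda_x:x\in V_j\cup V_{j+1}\}$ is positive. Note that $qw_j\le1$, and put
\[
\Gamma=\prod_{j=1}^K\frac1{qw_j},\qquad\alpha=\sqrt{n/K},\qquad\beta=\alpha+q,\qquad k_0=2^{32}.
\]

\begin{proposition}[Cyclic derivative bound]\label{prop:cyclic}
Suppose that $n$ is a power of two, $K>k_0$, and $S\le q^2e^{-4K}$. Then
\[
\Biggl|\sum_{\substack{x_j\in V_j\\x_1,\dots,x_K\text{ distinct}}}\partial_{x_1x_2}\partial_{x_2x_3}\cdots\partial_{x_Kx_1}P(\rho)\Biggr|
\le C^K\Gamma q^{K-1}\sqrt S\;\beta\,(\alpha\beta)^{(K-1)/2}.
\]
\end{proposition}

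The proof is completed in Section~\ref{sec:sum}. We begin with two reductions.

\paragraph{Removing distinctness.}
We use color coding \cite{AYZ95}. Choose a map $h:[d]\to[K]$ and signs $s\in\{\pm1\}^K$ uniformly. Then
\[
\mathbf 1[x_1,\dots,x_K\text{ distinct}]=\frac{K^K}{K!}\E\Bigl[\prod_{i=1}^Ks_i\prod_{j=1}^Ks_{h(x_j)}\Bigr].
\]
At the cost of a factor $e^K$, it therefore suffices to bound
\[
\mathcal D=\sum_{x\in V_1\times\cdots\times V_K}z_{x_1}\cdots z_{x_K}\,\partial_{x_1x_2}\cdots\partial_{x_Kx_1}P(\rho)
\]
for arbitrary signs $z\in\{\pm1\}^d$.

\paragraph{Cells.}
By the product rule, $\mathcal D$ is a sum over tuples of distinct times $(t_1,\dots,t_K)$, in which sample $t_j$ is replaced by $E_{x_jx_{j+1}}$. Given such a tuple, start from $[n]$ and repeatedly halve every interval that contains more than $k_0$ of the times. This produces a binary tree whose leaves partition $[n]$. Let $I_j$ be the leaf containing $t_j$.

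We call the tree together with $(I_1,\dots,I_K)$ a \emph{cell}. The tuples that produce a given cell $\mathfrak c$ are exactly the tuples of distinct times in $I_1\times\cdots\times I_K$. Let $\mathcal D_{\mathfrak c}$ be their contribution, so that $\mathcal D=\sum_{\mathfrak c}\mathcal D_{\mathfrak c}$.

Since $K>k_0$, at least two leaves are occupied. A cut between consecutive occupied leaves divides the edges into early and late ones. The early edges form some number of maximal arcs of the cycle. The \emph{width} of the cell is the largest such number over all cuts.

\subsection{Derivatives as correlations with Haar unitaries}

Identify each $V_j$ with an initial segment of $[q]$. The next lemma is based on an unbiased linear estimator of a state, closely related to those of \cite{GPS24,PSTW25}.

\begin{lemma}[Haar representation]\label{lem:haar}
Let $\ell\ge0$, and let $\mathcal E$ be a set of at most $k_0$ edges. There are jointly distributed a state $\Sigma$ on $\ell$ samples, scalars $a_j\ge0$, and $q\times q$ unitaries $W_j$, $j\in\mathcal E$, with the following properties. The $W_j$ are independent Haar unitaries, and the family $(W_j)$ is independent of $(a_j)$. Moreover,
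\[
\E\Sigma=\rho^{\otimes\ell},\qquad
\E\prod_{j\in\mathcal E}a_j^2\le\prod_{j\in\mathcal E}\frac{C(\sqrt\ell+q)^2}{w_j^2},
\]
and, for all $x_j\in V_j$ and $y_j\in V_{j+1}$,
\[
\Bigl(\prod_{j\in\mathcal E}\partial_{x_jy_j}\Bigr)\rho^{\otimes\ell}=\E\Bigl[\Sigma\prod_{j\in\mathcal E}a_j(W_j)_{x_jy_j}\Bigr].
\]
\end{lemma}

\begin{proof}
\emph{One edge and a maximally mixed state.} Work on the coordinates $V_j\cup V_{j+1}$, of which there are $b\le2q$. For a $b\times b$ Ginibre matrix $G$, Wick's formula gives
\[
\Omega_\ell:=\E(GG^\dagger)^{\otimes\ell}=\sum_{\pi}b^{\#\mathrm{cycles}(\pi)}U_\pi\succ0,
\]
where $U_\pi$ permutes the $\ell$ factors. Add a factor numbered $0$. Jucys's identity \cite{Juc74} reads
\[
\Omega_{\ell+1}=\Bigl(b+\sum_{t=1}^\ell\SW_{0t}\Bigr)(\Id\otimes\Omega_\ell),
\]
and the two factors on the right commute. So $\Pi(G)=\Omega_\ell^{-1/2}(GG^\dagger)^{\otimes\ell}\Omega_\ell^{-1/2}$ satisfies
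\[
\E\Pi(G)=\Id,\qquad\E[GG^\dagger\otimes\Pi(G)]=b+\sum_t\SW_{0t}.
\]
Now reweight the law of $G$ by the density $b^{-\ell}\tr\Pi(G)$, and put $\Sigma=\Pi(G)/\tr\Pi(G)$. For $x\in V_j$ and $y\in V_{j+1}$, put $Y_{xy}=(GG^\dagger)_{yx}$. Under the new law,
\begin{equation}\label{eq:oneedge}
\E\Sigma=b^{-\ell}\Id,\qquad\E[\Sigma\,Y_{xy}]=b^{-\ell}\sum_{t=1}^\ell E_{xy}^{(t)},
\end{equation}
where the superscript indicates the tensor factor.

\emph{The size of $Y$.} For a partition $\mu$ of $\ell$ with at most $b$ rows, let $f_\mu$ and $d_\mu$ be the dimensions of the corresponding symmetric-group and unitary-group representations. By the hook-content formula, $\Omega_\ell$ acts on the $\mu$-isotypic subspace as $\ell!\,d_\mu/f_\mu$. Let $s_\mu$ be the Schur polynomial and $U$ a Haar unitary. Schur--Weyl duality and Schur orthogonality give
\[
b^{-\ell}\tr\Pi(G)=\frac{1}{b^\ell\,\ell!}\sum_\mu\frac{f_\mu^2}{d_\mu}s_\mu(GG^\dagger)=\frac1{\ell!}\E_U\abs*{\frac{\tr(UG)}{\sqrt b}}^{2\ell}.
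\]
Thus the new law is a mixture over $U$ of the laws of $\zeta U^\dagger/\sqrt b+G^\perp$. Here $\abs\zeta^2$ is a Gamma variable with mean $\ell+1$, and $G^\perp$ is an independent Ginibre matrix with its component along $U^\dagger$ removed.

The scalar term $\abs\zeta^2\Id/b$ of $GG^\dagger$ does not contribute to $Y$. Therefore
\[
\norm Y\le2\abs\zeta\norm{G^\perp}/\sqrt b+\norm{G^\perp}^2.
\]
The standard bound $\E\norm{G^\perp}^4\le Cb^2$ gives $\E\norm Y^2\le C(\ell+q^2)$.

\emph{Replacing $Y$ by a unitary.} The law of $Y$ is invariant under unitaries acting on either side. Suppose that $Y$ has $q$ rows; otherwise it has $q$ columns and the argument is symmetric. Pad $Y$ with zeros to a square matrix. Realize it as $W'Y'$, where $Y'$ is a copy of $Y$ and $W'$ is an independent Haar unitary. Draw $\Sigma$ from its conditional law given $Y$.

The contraction $Y'/\norm{Y'}$ is the average of two unitaries. Choose one of them, $U'$, by a fair coin, and put $W=W'U'$. Then $W$ is Haar and independent of $\norm Y$. Equation~\eqref{eq:oneedge} remains true with $\norm YW_{xy}$ in place of $Y_{xy}$.

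\emph{Several edges.} The case $\mathcal E=\varnothing$ is trivial, so let $k=\abs{\mathcal E}\ge1$. Let $Q_j$ project onto $V_j\cup V_{j+1}$. Then
\[
\rho=\rho'+\sum_{j\in\mathcal E}\frac{w_j}{k}Q_j,\qquad\rho'\succeq0.
\]
Give each sample an independent type according to this mixture. A sample of type $j$ is in the state $Q_j/\tr Q_j$. Perturbing $\rho$ by $E_{x_jy_j}$ amounts to perturbing this state by $(k/w_j)E_{x_jy_j}/\tr Q_j$.

Given the types, apply the one-edge construction independently to the samples of each type $j$. Set $a_j=k\norm{Y_j}/w_j$, and leave the other samples in the state $\rho'/\tr\rho'$. Let $\Sigma$ be the resulting tensor product. Each type has at most $\ell$ samples, so averaging over the types proves the lemma.
\end{proof}

\subsection{The earliest edge}

Let $\omega_t$ be the state of the memory after $t$ samples of $\rho$. For a state $\omega$, put
\[
\norm B_\omega^2=\tfrac12\tr\bigl(\omega(B^\dagger B+BB^\dagger)\bigr).
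\]
Let $\norm X_{\omega,*}$ be the least $h\in[0,\infty]$ such that $\abs{\tr(BX)}\le h\norm B_\omega$ for all $B$. This is the quantum Fisher information norm \cite{BC94}. For $t\le T$, let $\Phi_{T\leftarrow t}$ apply $\Phi_t$ and then run the algorithm on samples of $\rho$ until time $T$.

\begin{lemma}[Orthogonality in time]\label{lem:orth}
Fix an edge $j$. For any operators $Y_{t,x,y}$ on the memory, indexed by $t\le T$, $x\in V_j$, and $y\in V_{j+1}$,
\[
\Bigl\lVert\sum_{t,x,y}\Phi_{T\leftarrow t}(Y_{t,x,y}\otimes E_{xy})\Bigr\rVert_{\omega_T,*}^2\le\frac1{w_j}\sum_{t,x,y}\norm{Y_{t,x,y}}_{\omega_{t-1},*}^2.
\]
\end{lemma}

\begin{proof}
Given an operator $B_T$, define recursively
\[
\Phi_t^*(B_t)=\sum_{x,y\in[d]}B_t^{xy}\otimes E_{yx},\qquad B_{t-1}=\sum_x\lambda_xB_t^{xx}.
\]
The Kadison--Schwarz inequality, followed by convexity for the diagonal terms, gives
\[
\norm{B_t}_{\omega_t}^2\ge\norm{\Phi_t^*(B_t)}_{\omega_{t-1}\otimes\rho}^2
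\ge\norm{B_{t-1}}_{\omega_{t-1}}^2+w_j\sum_{x\in V_j,\,y\in V_{j+1}}\norm{B_t^{xy}}_{\omega_{t-1}}^2.
\]
Summing over $t$ yields $w_j\sum_{t,x,y}\norm{B_t^{xy}}_{\omega_{t-1}}^2\le\norm{B_T}_{\omega_T}^2$. The trace of $B_T$ against the operator in the statement is $\sum_{t,x,y}\tr(B_t^{xy}Y_{t,x,y})$. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{lemma}[Information about one edge]\label{lem:first}
Fix an edge $j$. Let $\Psi$ be a channel from $\ell$ samples to $S$ qubits, and put $\omega=\Psi(\rho^{\otimes\ell})$. Then
\[
\sum_{x\in V_j,\,y\in V_{j+1}}\norm{\Psi(\partial_{xy}\rho^{\otimes\ell})}_{\omega,*}^2\le\frac{CS(\sqrt\ell+q)^2}{q\,w_j^2}.
\]
\end{lemma}

\begin{proof}
Take $\Sigma,a,W$ from Lemma~\ref{lem:haar}. Let $G'$ be an independent $q\times q$ Ginibre matrix. Then $G=W\abs{G'}$ is Ginibre and independent of $a$. By invariance, $\E\abs{G'}=\kappa\Id$ for some $\kappa>0$. Since $\E\abs{G'}^2=q\Id$ and $\E\abs{G'}^4=2q^2\Id$, H\"older's inequality gives $\kappa^2\ge q/2$.

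Given operators $B_{xy}$, put
\[
Z=\frac12\sum_{x,y}\bigl(G_{xy}B_{xy}+\overline{G_{xy}}B_{xy}^\dagger\bigr),\qquad V=\E Z^2.
\]
Then $2\tr(\omega V)=\sum\norm{B_{xy}}_\omega^2$, and
\[
\kappa\operatorname{Re}\sum_{x,y}\tr\bigl(B_{xy}\Psi(\partial_{xy}\rho^{\otimes\ell})\bigr)=\E\bigl[a\tr(\Psi(\Sigma)Z)\bigr].
\]
By (P2) and Jensen's inequality, $\E\lambda_{\max}(\eta Z-\eta^2V/2)\le S$ for every $\eta>0$. Apply this conditionally on $a>0$, with $\eta=\eta_0/a$. Since $\E\Psi(\Sigma)=\omega$, we get
\[
\E\bigl[a\tr(\Psi(\Sigma)Z)\bigr]\le\frac{S\E a^2}{\eta_0}+\frac{\eta_0}{2}\tr(\omega V).
\]
For the best $\eta_0$, the right side is $(S\E a^2\sum\norm{B_{xy}}_\omega^2)^{1/2}$. By duality, the sum in the statement is at most $S\E a^2/\kappa^2$.
\end{proof}

\begin{lemma}[First cell bound]\label{lem:cell1}
If the tree of $\mathfrak c$ has $u$ internal nodes, then
\[
\abs{\mathcal D_{\mathfrak c}}\le C^K\Gamma q^{K-1}\sqrt S\;\beta\,\alpha^{K-1}\,2^{-8u}.
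\]
\end{lemma}

\begin{proof}
A leaf holds at most $k_0$ edges, so at most $k_0^K$ time orders of the edges are compatible with $\mathfrak c$. Fix one such order $j_1,\dots,j_K$. After the first $i$ edges, call a vertex of the cycle \emph{open} if exactly one of its two edges has appeared, and \emph{closed} if both have.

For a labeling $\xi$ of the open vertices, define $X_i(T;\xi)$ as follows. Insert the first $i$ edges at increasing times, each in its own leaf and none after $T$. Take the resulting operator on the memory at time $T$. Sum over all such times, and over the labels $x$ of the closed vertices with their signs $z_x$. Put
\[
N_i=\max_T\sum_\xi\norm{X_i(T;\xi)}_{\omega_T,*}^2.
\]
Lemma~\ref{lem:first}, applied to the samples in $I_{j_1}\cap[T]$, gives $N_1\le CS(\sqrt n+q)^2/(qw_{j_1}^2)$.

For $i\ge2$, separating the time of the $i$-th edge gives
\[
X_i(T;\xi)=\sum_{t\in I_{j_i}\cap[T]}\ \sum_{x,y}\pm\,\Phi_{T\leftarrow t}\bigl(X_{i-1}(t-1;\xi')\otimes E_{xy}\bigr).
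\]
Here $(x,y)$ ranges over the labels of edge $j_i$ consistent with $\xi$, and $\xi'$ is determined by $(\xi,x,y)$. Let $b_i\in\{0,1,2\}$ count the endpoints of this edge that no earlier edge touches. Each $\xi'$ arises from at most $q^{b_i}$ triples $(\xi,x,y)$. So Lemma~\ref{lem:orth} gives
\[
N_i\le q^{b_i}w_{j_i}^{-1}\abs{I_{j_i}}\,N_{i-1}.
\]
We have $\sum_{i\ge2}b_i=K-2$ and $(qw_{j_1})^{-1}\le\Gamma$. The accepting effect has $\norm{\cdot}_{\omega_n}$-norm at most one. Hence this order contributes at most
\begin{equation}\label{eq:order}
\sqrt{N_K}\le C\,\Gamma q^{K-1}\sqrt S\,(\sqrt n+q)\prod_{i\ge2}\abs{I_{j_i}}^{1/2}.
\end{equation}

It remains to bound the product. For a node $v$ of the tree, let $k_v$ count the edges other than $j_1$ that lie in $v$. Let $v'$ be the left child of $v$. Every internal node has $k_v\ge k_0$. Since $\binom k{k'}2^{-k}\le k^{-1/2}$,
\[
\frac{(K-1)!}{\prod_{\text{leaves }I}k_I!}\prod_{i\ge2}\frac{\abs{I_{j_i}}}{n}=\prod_{v\text{ internal}}\binom{k_v}{k_{v'}}2^{-k_v}\le k_0^{-u/2}=2^{-16u}.
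\]
As $\prod_Ik_I!\le k_0^K$, the product in \eqref{eq:order} is at most $C^K\alpha^{K-1}2^{-8u}$. Finally, $\sqrt n+q\le\sqrt K\beta$.
\end{proof}

\subsection{Many arcs}

The next lemma bounds one-way quantum communication for a unitary version of the interleaved products of \cite{GV15}. It plays the role that Boolean hidden hypermatching \cite{VY11} plays in classical streaming.

\begin{lemma}[Interleaved products]\label{lem:interleaved}
Let $A=(A_1,\dots,A_r)$ and $B=(B_1,\dots,B_r)$ consist of independent Haar unitaries of size $q$. Let $\omega(A)$ be a state and $0\preceq F(B)\preceq\Id$ an effect, both on $S$ qubits. Then
\[
\abs*{\E\bigl[\tr(\omega(A)F(B))\tr(A_1B_1\cdots A_rB_r)\bigr]}\le2\,(S/q^2)^{r/4}.
\]
\end{lemma}

\begin{proof}
Write $h(A,B)=\tr(A_1B_1\cdots A_rB_r)$ and $H(A)=\E_B[F(B)h(A,B)]$. For every positive integer $p$, the left side is at most
\[
\E\norm{H(A)}\le\bigl(\E\tr(HH^\dagger)^p\bigr)^{1/(2p)}.
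\]
Expand the power using independent copies $B^1,\dots,B^{2p}$ of $B$. A product of effects has trace of modulus at most $2^S$. By Cauchy--Schwarz,
\[
\E\tr(HH^\dagger)^p\le2^S\E_{B^1,\dots,B^{2p}}\Bigl|\E_A\prod_{l=1}^ph(A,B^{2l-1})\overline{h(A,B^{2l})}\Bigr|
\le2^S\bigl(\E\abs{\kappa(A,A')}^{2p}\bigr)^{1/2}.
\]
Here $A'$ is an independent copy of $A$, and
\[
\kappa(A,A')=\E_B\bigl[h(A,B)\overline{h(A',B)}\bigr]=\prod_{i=1}^r\frac{\tr(A_iA_i'^\dagger)}{q}.
\]
By (P3), $\E\abs\kappa^{2p}\le(p/q^2)^{pr}$. Take $p=S$.
\end{proof}

\begin{lemma}[Second cell bound]\label{lem:cell2}
If $\mathfrak c$ has width $r$, then $\abs{\mathcal D_{\mathfrak c}}\le C^K\Gamma q^K(S/q^2)^{r/4}\beta^K$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:haar} independently to each leaf $I$ and its edges. This gives
\[
\mathcal D_{\mathfrak c}=\E\Bigl[a_1\cdots a_K\;\Lambda\Bigl(\bigotimes_I\Sigma_I\Bigr)\tr(Z_1W_1\cdots Z_KW_K)\Bigr],
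\]
where $Z_j$ is the diagonal matrix of the signs on $V_j$, padded with zeros. The matrix $Z_K$ is an average of two diagonal unitaries, and the other $Z_j$ are unitary. So we may assume that all $Z_jW_j$ are Haar.

Condition on the $a_j$, and choose a cut with $r$ early arcs. The products of the $Z_jW_j$ along the $r$ early arcs and the $r$ late arcs are independent Haar unitaries. Call them $A$ and $B$.

The factor $\Lambda(\bigotimes_I\Sigma_I)$ equals $\tr(\omega F)$, where $\omega$ is the memory state at the cut. This state depends only on the early leaves, and the effect $F$ depends only on the late ones. The two sides are independent, so we may replace $\omega$ and $F$ by their conditional expectations given $A$ and $B$. Lemmas~\ref{lem:interleaved} and~\ref{lem:haar} now give
\[
\abs{\mathcal D_{\mathfrak c}}\le2(S/q^2)^{r/4}\prod_j\frac{C(\abs{I_j}^{1/2}+q)}{w_j}.
\]
Since $\sum_j\abs{I_j}\le k_0n$, the arithmetic--geometric mean inequality bounds $\prod_j(\abs{I_j}^{1/2}+q)$ by $(C\beta)^K$.
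\end{proof}

\subsection{Proof of Proposition~\ref{prop:cyclic}}\label{sec:sum}

\begin{proof}
We count the cells with $u$ internal nodes and width $r$. There are at most $4^u$ trees, and at most $2^{u+1}$ choices of occupied leaves in each.

Let $\phi(j)$ be the rank in time of $I_j$ among the occupied leaves. A cut with $r'$ early arcs is crossed $2r'$ times by the cyclic sequence $\phi$. Hence
\[
\sum_j\abs{\phi(j+1)-\phi(j)}\le2rK.
\]
Specifying $\phi(1)$ and the signs and sizes of the increments leaves at most $K2^K\binom{2rK+K}{K}\le(Cr)^K$ sequences. So there are at most $8^u(Cr)^K$ such cells.

For $r=1$, use Lemma~\ref{lem:cell1} and $\alpha\le\beta$. For $r\ge2$, take the geometric mean of Lemmas~\ref{lem:cell1} and~\ref{lem:cell2}, noting that
\[
q^K(S/q^2)^{r/4}\le q^{K-1}\sqrt S\,e^{-K(r-2)}.
\]
In both cases,
\[
\abs{\mathcal D_{\mathfrak c}}\le C^K\Gamma q^{K-1}\sqrt S\;\beta(\alpha\beta)^{(K-1)/2}\;2^{-4u}e^{-K(r-2)/2}.
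\]
The proposition follows because
\[
\sum_{u,r\ge1}2^{-u}r^Ke^{-K(r-2)/2}\le\Bigl(\sum_{r\ge1}re^{1-r/2}\Bigr)^K\le C^K.\qedhere
\]
\end{proof}

\subsection{Moment-preserving paths}

Let $\overline P(X)=\E_UP(UXU^\dagger)$, with $U$ Haar. This is an average of acceptance polynomials of algorithms with memory $S$, so it also satisfies Proposition~\ref{prop:cyclic}. For diagonal $\rho$ and distinct indices, write
\[
D(x_1,\dots,x_k)=\partial_{x_1x_2}\cdots\partial_{x_kx_1}\overline P(\rho),\qquad D(x)=\partial_{xx}\overline P(\rho).
\]

\begin{lemma}[Divided differences]\label{lem:dd}
For $k\ge2$ and distinct $x_1,\dots,x_k$,
\[
(\lambda_{x_k}-\lambda_{x_1})D(x_1,\dots,x_k)=D(x_2,\dots,x_k)-D(x_1,\dots,x_{k-1}).
\]
\end{lemma}

\begin{proof}
By unitary invariance and complex linearity, the derivative of $\overline P$ at $X$ vanishes in every direction $[E_{ab},X]$. That is,
\[
\sum_y(X_{by}\partial_{ay}-X_{ya}\partial_{yb})\overline P(X)=0.
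\]
Take $a=x_k$ and $b=x_1$. Apply $\partial_{x_1x_2}\cdots\partial_{x_{k-1}x_k}$ and set $X=\rho$.

The terms in which no derivative hits a coefficient give $(\lambda_{x_1}-\lambda_{x_k})D(x_1,\dots,x_k)$. Only the first derivative can hit $X_{by}$, giving $D(x_2,\dots,x_k)$. Only the last can hit $X_{ya}$, giving $-D(x_1,\dots,x_{k-1})$.
\end{proof}

\begin{proposition}[Moment matching with limited memory]\label{prop:matching}
There are universal constants $A\ge3$ and $K_0$ such that the following holds. Let $K\ge K_0$, $d\ge A^K$, and $1\le S\le d^2A^{-K}$. Let $\mathcal J\subseteq[1/K,\infty)$ be a closed interval that contains $1$ and has length $0<R\le K^3$. Let $\mu_0,\mu_1$ be probability measures on $\mathcal J$ with mean at most $2$ and equal moments of orders $1,\dots,K$.

Then there are states $\rho_0,\rho_1$ on $\mathbb C^d$ and a number $\eta\in[1/16,1/8]$ with two properties.
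\begin{enumerate}
\item[(a)] If $f:[0,\infty)\to\mathbb R$ is $L$-Lipschitz on $\mathcal J$, then
\[
\abs*{\frac{\tr f(d\rho_1)-\tr f(d\rho_0)}{d}-\eta\int f\dd(\mu_1-\mu_0)}\le2^{-K}LR.
\]
\item[(b)] If $0<\kappa\le1$, every algorithm with memory $S$ and $n\le\kappa^2Kd^2/R^2$ samples satisfies
\[
\abs{\overline P(\rho_1)-\overline P(\rho_0)}\le A^K\sqrt S\,\kappa^{(K-1)/2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\mathcal J$ affinely with $[0,1]$. An \emph{atom} at $z\in[0,1]$ with multiplicity $h$ stands for $h$ eigenvalues equal to $(\min\mathcal J+Rz)/d$. Let $B$ be a large universal integer, and set
\[
Q=B^{2K},\qquad h=\lfloor d/(8Q^2)\rfloor,\qquad\eta=hQ^2/d,\qquad q=\lfloor d/(8(1+R))\rfloor.
\]
We choose $A$ and $K_0$ after $B$. Then $\eta\in[1/16,1/8]$, $2K\le h\le q$, and $S\le q^2e^{-4K}$.

\emph{The main atoms.} For $b\in\{0,1\}$, let $z_{b,i}$ be the $i/Q$ quantile of $\mu_b$, for $i\in[Q]$. The average of a continuous function over these points differs from its $\mu_b$-integral by at most its total variation divided by $Q$.

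Take $Q$ groups, each with atoms of multiplicity $h$ at $z_{0,1},\dots,z_{0,Q}$. Move the groups, one after another, linearly to $z_{1,1},\dots,z_{1,Q}$. For $k\le K$, a completed group changes the $k$-th power sum of the positions by at most $2$. The moving group changes it by at most $Q$. So the total drift never exceeds $3Q$.

\emph{Cancelling the drift.} Add $K$ atoms of multiplicity $hQ^{3/2}$, initially at $z^*_j=j/(K+1)$. Consider the map $p(z)=(\sum_jz_j^k)_{k\in[K]}$. The inverse of its Jacobian at $z^*$ is given by the coefficients of the Lagrange interpolation polynomials. Its $\ell_\infty$ operator norm is therefore at most
\[
\max_j\frac{2^K(K+1)^{K-1}}{(j-1)!\,(K-j)!}\le C^K.
\]
The Jacobian is $K^3$-Lipschitz on $[0,1]^K$. By the inverse function theorem, $p$ has a smooth $C^K$-Lipschitz inverse, with values in $[0,1]^K$, on a ball of radius $C^{-K}$ around $p(z^*)$.

For large $B$, this radius exceeds $3Q/Q^{3/2}=3B^{-K}$. So we can move the added atoms to cancel the drift exactly. Call the coordinates of all atoms introduced so far \emph{moving}. Their first $K$ power sums are constant along the resulting piecewise smooth path, and
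\begin{equation}\label{eq:length}
\sum_{x\text{ moving}}\int\abs{\dot\lambda_x}\le C^KR.
\end{equation}

\emph{Completing the state.} There are at most $d/4$ moving coordinates. Their total mass is constant and at most
\[
\tfrac18\bigl(2+R/Q+K(1+R)/\sqrt Q\bigr)\le\tfrac12.
\]
Add a \emph{reservoir} of $2q$ coordinates with the fixed eigenvalue $\lambda_*=(1+R)/d$. Its mass is at most $1/4$. Spread the remaining mass evenly over the remaining coordinates, and let $\rho_0,\rho_1$ be the endpoints of the path. The error in (a) is at most $LR(2/Q+K/\sqrt Q)\le2^{-K}LR$.

\emph{The change in acceptance probability.} Pad $n$ to a power of two, which at most doubles it. Fix a point on the path. Let $c_k$ be the value of $D$ on $k$ distinct reservoir coordinates. Let $D_k(x)$ be its value on $k-1$ distinct reservoir coordinates followed by a moving coordinate $x$. By permutation invariance, these values do not depend on the choice of reservoir coordinates.

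Lemma~\ref{lem:dd} gives $D_{k-1}(x)=c_{k-1}+(\lambda_x-\lambda_*)D_k(x)$. Iterating,
\[
\partial_{xx}\overline P(\rho)=\sum_{k=1}^{K-1}c_k(\lambda_x-\lambda_*)^{k-1}+(\lambda_x-\lambda_*)^{K-1}D_K(x).
\]
Multiply by $\dot\lambda_x$ and sum over the moving coordinates. The polynomial part vanishes because the power sums are constant. So the derivative of $\overline P$ along the path is
\begin{equation}\label{eq:velocity}
\sum_{x\text{ moving}}\dot\lambda_x(\lambda_x-\lambda_*)^{K-1}D_K(x).
\end{equation}

To bound $D_K(x)$, let $V_1,\dots,V_{K-1}$ alternate between the two halves of the reservoir. Let $V_K$ consist of $h$ coordinates from the atom of $x$. These sets satisfy \eqref{eq:frame}. The two edges at $V_K$ have $qw_j\ge q/(Kd)\ge K^{-5}$, and the others have $qw_j\ge1/16$. Hence $\Gamma\le C^K$.

The sum in Proposition~\ref{prop:cyclic} has at least $(q-K)^{K-1}h\ge C^{-K}q^K$ terms, all equal to $D_K(x)$. Also $\alpha\le2\kappa d/R$, $\beta\le3d/R$, and $q\ge C^{-K}d$. Therefore
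\[
\abs{D_K(x)}\le C^K\frac{\sqrt S}{d}\Bigl(\frac dR\Bigr)^K\kappa^{(K-1)/2}.
\]
Insert this and $\abs{\lambda_x-\lambda_*}\le2R/d$ into \eqref{eq:velocity}, and integrate using \eqref{eq:length}. This proves (b).
\end{proof}

The measures we need come from the following lemma, proved in Appendix~\ref{app:measures}.

\begin{lemma}[Matching measures]\label{lem:measures}
For every integer $K\ge2$, there are symmetric random variables $v_0,v_1$ in $[-K,K]$ with equal moments of orders up to $2K$ and with $\E v_b^2\le C$, such that
\[
\abs[\big]{\E\abs{v_1}-\E\abs{v_0}}\ge\frac1{60},\qquad
\abs[\big]{\E v_1^2\log(v_1^2)-\E v_0^2\log(v_0^2)}\ge\frac1{60}.
\]
\end{lemma}

\section{Proof of the main theorem}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We analyze Algorithm~\ref{alg:main}. All $o(\cdot)$ terms refer to $d\to\infty$ with $\gamma$ fixed. For large $d$,
\[
\tfrac12\log^{11}(d)\le M\le d^{1/4},\qquad2\le K\le\log(d),\qquad K=\Theta_\gamma(\log(S)).
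\]
Proposition~\ref{prop:fourier} gives $\nu_*=\Theta_\gamma(n_*(d,\varepsilon,S))$ and $\nu_*\ge cd^2/(\varepsilon^2\log^3(d))$. It follows that
\[
M\le\tau_0\le\tau_1\le t\le\nu_*,\qquad d/\tau_1\le C\varepsilon\log^{5/2}(d).
\]
In every run with $M$ probes, the last factor of the variance bound in Proposition~\ref{prop:cascade} is therefore at most $3/M$.

\emph{Low frequencies.} We have $\norm{m_{\mathrm{low}}}=O(\log(d))$ and $g=1$. The single-probe runs are unbiased. For large $C_2$, their averages have total variance at most $\varepsilon^2/100$. They use $O(\tau_0^2\log^2(d)/\varepsilon^2)=O(\nu_*)$ samples in expectation.

\emph{Middle frequencies.} There are $O(\log(d))$ intervals, each with $g=1$. By \eqref{eq:band}, the average at scale $\tau$ has variance $O(d^2/(\tau_1^2M))$ and bias $O(M/\tau)$. The total variance is thus
\[
O(\varepsilon^2\log^6(d)/M)=o(\varepsilon^2).
\]
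Since $M\le d^{\gamma/2}$ and $\varepsilon\ge d^{-1+\gamma}$, the total bias is
\[
O(M\log^3(d)/d)=o(\varepsilon).
\]
These runs use $O(\tau_1^2\log(d))=O(\nu_*)$ samples in expectation.

\emph{High frequencies.} Here $g=K$, and both measures have norm at most $\varepsilon C^K\log^{5/2}(d)$. For a universal constant $C_1$, the variance and bias are at most
\[
\frac{C_1^K\varepsilon^2\log^5(d)}{M}\qquad\text{and}\qquad\frac{C_1^K\varepsilon M\log^{5/2}(d)}{d}.
\]
Fix $c_1\le1$ small enough that $C_1^K\le\sqrt M$. The two quantities are then $o(\varepsilon^2)$ and $o(\varepsilon)$.

Altogether, the bias is at most $\varepsilon/4+\varepsilon/50+o(\varepsilon)$, and the variance is at most $\varepsilon^2/100+o(\varepsilon^2)$. By Chebyshev's inequality, the error is at most $0.8\varepsilon$ with probability at least $0.9$. The expected number of samples is $O(\nu_*)$. Stopping at $100$ times this expectation loses at most $0.01$ in success probability.

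All weights and gate counts are bounded by a fixed power of $d$. So we may store the angles, weights, counters, and running sum with $O(\log(d))$ bits each. The rounding changes the error by $o(\varepsilon)$ and the success probability by $o(1)$. The total memory is $O(M\log(d))$, which is at most $S$ for large $d$.
\end{proof}

\begin{remark}[Arbitrary precision]\label{rem:single}
With one probe, the cascade has no bias. Put $\ell=\log(d/\varepsilon)$, and take $t=3d/\varepsilon$, $w=1$, and $m_*=0$, as in the first case of Appendix~\ref{app:fourier}. Estimate $A((0,d])$ through \eqref{eq:low}, using $O(\ell^2/\varepsilon^2)$ runs of rate $d^2$. At each dyadic scale $\tau\in(d,t]$, use $O(\ell d^2/(\varepsilon\tau)^2)$ runs of rate $\tau^2$. The same calculation shows that $O(d^2\ell^2/\varepsilon^2)$ samples and $O(\ell)$ qubits suffice for every $0<\varepsilon\le1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
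More memory cannot increase the sample complexity, so we may assume that $S$ exceeds a large constant depending on $\gamma$. Take $A$ from Proposition~\ref{prop:matching}, and put
\[
K=\left\lfloor\frac{\gamma\log(S)}{2\log(A)}\right\rfloor.
\]
Then $K\ge K_0$ and $A^K\le S^{\gamma/2}\le d^\gamma$. Hence $d\ge A^K$ and $S\le d^2A^{-K}$. Since $\log(S)=O_\gamma(K)$, there is a constant $\kappa=\kappa(\gamma)\in(0,1]$ with
\[
A^K\sqrt S\,\kappa^{(K-1)/2}<1/3.
\]

Set $\delta=24000\,\varepsilon$. With $v_b$ from Lemma~\ref{lem:measures}, let $\mu_b$ be the law of
\[
x_b=\frac12+\frac12(1+\delta v_b)^2=1+\delta v_b+\frac12\delta^2v_b^2.
\]
These laws have equal moments up to order $K$. They are supported on an interval $\mathcal J\subseteq[1/2,\infty)$ that contains $1$ and has length $R=2\delta K+\delta^2K^2$. If $\varepsilon_0$ is small enough, then $R\le K^3$, the means are at most $2$, and
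\[
\abs[\big]{\E\abs{x_1-1}-\E\abs{x_0-1}}\ge\delta/60-C\delta^2\ge\delta/120.
\]
Apply Proposition~\ref{prop:matching}(a) with $f(x)=\abs{x-1}$. Since $K$ is large,
\[
\abs{\dtr(\rho_1,\Id/d)-\dtr(\rho_0,\Id/d)}\ge\frac12\Bigl(\frac{\delta}{1920}-2^{-K}R\Bigr)\ge\frac{\delta}{8000}=3\varepsilon.
\]

These distances are unchanged by unitary conjugation. So thresholding an $\varepsilon$-accurate estimator gives a test with $\abs{\overline P(\rho_1)-\overline P(\rho_0)}\ge1/3$. By Proposition~\ref{prop:matching}(b),
\[
n>\frac{\kappa^2Kd^2}{R^2}\ge\frac{c\,\kappa^2d^2}{\varepsilon^2K\max\{1,\varepsilon^2K^2\}}\ge c\,\kappa^2\,n_*(d,\varepsilon,S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:memory}]
For each fixed $\gamma$ and $S=\lfloor d^{2-\gamma}\rfloor$, the bound in Theorem~\ref{thm:main}(ii) exceeds \eqref{eq:unrestricted} by a factor $\Omega_\gamma(\log(d))$. An estimate of the spectrum gives an estimate of $\dtr(\rho,\Id/d)$ with the same error. This proves (i).

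For (ii), keep $K$ and $\kappa$ as above. Fix a universal $c_2\in(0,1]$ with $c_2\E v_b^2\le1$. Apply Proposition~\ref{prop:matching} to
\[
x_b=1/K+c_2v_b^2,\qquad\mathcal J=[1/K,\,1/K+K^2].
\]
The functions $\sqrt x$ and $x\log(x)$ are $K$-Lipschitz on $\mathcal J$. The shift by $1/K$ changes their values by $O(K^{-1/2})$. By Lemma~\ref{lem:measures}, the expectations of each function under the two laws therefore differ by at least a universal constant when $K$ is large.

The fidelity of $\rho$ with $\Id/d$ is $\frac1d\tr\sqrt{d\rho}$, and the entropy of $\rho$ is $\log(d)-\frac1d\tr(d\rho\log(d\rho))$. By part~(a), each differs by a universal constant between $\rho_0$ and $\rho_1$. Part~(b), with $R=K^2$, then forces $n>\kappa^2d^2/K^3$.
\end{proof}

\section*{AI Use Disclosure}

This manuscript, including its proofs, was produced by an AI system. It has not been checked by a human referee.

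\appendix

\section{Proof of the Fourier approximation}\label{app:fourier}

\subsection{Approximation near a corner}

We need a two-variable form of the classical pointwise Jackson theorem.

\begin{lemma}\label{lem:corner}
Let $G$ be $L$-Lipschitz on $[0,1]^2$ with $G(0,0)=0$, and let $K\ge2$. There is a polynomial $Q$, of degree at most $K$ in each variable, such that
\[
\abs{Q(u,v)-G(u,v)}\le CL\sqrt{u+v}/K\qquad\text{on }[0,1]^2.
\]
The absolute values of its coefficients sum to at most $C^KL$.
\end{lemma}

\begin{proof}
For $\vartheta\in\mathbb R^2$, put $g(\vartheta)=G(\sin^2\vartheta_1,\sin^2\vartheta_2)$. Let $\widetilde g$ be its convolution with $J_K\otimes J_K$. This function is even and $\pi$-periodic in each variable. So it is a polynomial of degree less than $K$ in each of $u=\sin^2\vartheta_1$ and $v=\sin^2\vartheta_2$.

Almost everywhere, $\abs{\nabla g(\vartheta)}\le CL\abs\vartheta$. By \eqref{eq:jackson},
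\[
\abs{\widetilde g(\vartheta)-g(\vartheta)}\le CL\Bigl(\frac{\abs\vartheta}{K}+\frac1{K^2}\Bigr),\qquad
\abs{\nabla\widetilde g(\vartheta)}\le CL\Bigl(\abs\vartheta+\frac1K\Bigr).
\]
Set $Q=\widetilde g-\widetilde g(0)$. Then $\abs{Q-g}\le CL\abs\vartheta/K$: use the first bound when $\abs\vartheta\ge1/K$, and the two gradient bounds otherwise. On $[0,\pi/2]^2$ we have $\abs\vartheta\le C\sqrt{u+v}$, which proves the error bound.

In particular, $\abs Q\le CL$ on the square. So its coefficients in the shifted Chebyshev product basis are $O(L)$. Each basis polynomial has absolute coefficient sum at most $C^K$.
\end{proof}

\subsection{Construction of the measure}

\begin{proof}[Proof of Proposition~\ref{prop:fourier}]
For $t>0$, define
\[
h_t(x)=\frac2\pi\int_0^t\frac{1-\cos(\tau x)}{\tau^2}\dd\tau,\qquad e(x)=\abs x-h_t(x).
\]
Since $h_\infty(x)=\abs x$, we have $0\le e\le4/(\pi t)$ and $e(0)=0$. The derivative $h_t'(x)=\frac2\pi\int_0^{tx}\frac{\sin v}{v}\dd v$ is bounded, so $e$ is $C$-Lipschitz. Let $C_0$ be a large universal constant.

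\emph{Case $\varepsilon K\le C_0$.} Take $t=3d/\varepsilon$, $w=1$, and $m_*=0$. The error is $\frac12\tr e(\Delta)\le2d/(\pi t)\le\varepsilon/4$.

\emph{Case $\varepsilon K>C_0$.} Set $s=\varepsilon^2K^2/(C_0^2d)$ and $t=2K/s$. Let $\mu$ be the measure of Lemma~\ref{lem:hei}. Taking $f(x)=\abs x$ and $f(x)=\sqrt{\abs x}$ gives
\begin{equation}\label{eq:mu}
\int\abs{x-y}\dd\mu=\dtr(\rho,\sigma),\qquad\int(x+y)\dd\mu=1,\qquad\int\sqrt{x+y}\dd\mu=\frac43\tr\sqrt{\rho+\sigma}\le2\sqrt d.
\end{equation}
Since $h_t(ux)=uh_{ut}(x)$, the same lemma gives
\[
\int h_t(x-y)\dd\mu=\int_0^1(1-u)\tr h_{ut}(\Delta)\dd u=A((0,t]),
\]
with the weight $w(\tau)=(1-\tau/t)^2$. It remains to approximate $\int e(x-y)\dd\mu$.

Put
\[
\varphi(z)=\Bigl(\frac{\sin z}{z}\Bigr)^2,\qquad\psi(x)=1-\frac{\varphi(1+x/s)}{\varphi(1)}.
\]
The function $\varphi$ is the Fourier transform of a probability measure on $[-2,2]$. So $\psi$ is the Fourier transform of a measure on $[-2/s,2/s]$ of norm at most $3$.

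Moreover, $\varphi$ decreases on $[1,\pi]$ and stays below $\varphi(1)/2$ on $[\pi,\infty)$. Hence $0\le\psi(x)\le\min\{1,Cx/s\}$ for $x\ge0$. The set of $x\ge0$ with $\psi(x)\le1/2$ is an interval starting at zero, on which $\psi'\ge c/s$. Let $\psi^{-1}$ be the inverse on this interval.

Define
\[
G(u,v)=e\bigl(\psi^{-1}(u)-\psi^{-1}(v)\bigr)(1-2u)(1-2v)
\]
on $[0,1/2]^2$, and set $G=0$ on the rest of the unit square. Then $G$ is $Cs$-Lipschitz and $G(0,0)=0$. For all $x,y\ge0$,
\[
\abs{G(\psi(x),\psi(y))-e(x-y)}\le\frac Ct\bigl(\psi(x)+\psi(y)\bigr)\le\frac{C(x+y)}{K}.
\]
Take $Q$ from Lemma~\ref{lem:corner}, and put $F(x,y)=Q(\psi(x),\psi(y))$. Then
\[
\abs{F(x,y)-e(x-y)}\le\frac CK\Bigl(x+y+\sqrt{s(x+y)}\Bigr).
\]
By \eqref{eq:mu}, the $\mu$-integral of this error is at most $C(1+\sqrt{sd})/K\le C\varepsilon/C_0$. This is at most $\varepsilon/8$ for large $C_0$.

Expanding $Q$ and using $F(0,0)=0$, we obtain a measure $m_0$ on $[-t,t]^2$ with
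\[
F(x,y)=\int(e^{i(ax+by)}-1)\dd m_0(a,b),\qquad\norm{m_0}\le C^Ks.
\]
The integrand is bounded by $t(x+y)$, so Fubini's theorem applies. Lemma~\ref{lem:hei} gives
\[
\int F\dd\mu=d\int_0^1\frac{1-u}{u}\int\bigl(\chi(ua,ub)-1\bigr)\dd m_0(a,b)\dd u.
\]
Since $d\abs{\chi(ua,ub)-1}\le2ut$, the range $u\le u_0$ contributes at most $2u_0t\norm{m_0}\le C^Ku_0$. Choose $u_0=e^{-O(K)}$ so that this is at most $1/K\le\varepsilon/8$.

Let $m_*$ be the image of the remaining measure under $(u,a,b)\mapsto(ua,ub)$. Then
\[
\norm{m_*}\le d\norm{m_0}\log(1/u_0)\le\varepsilon C^K,
\]
and the total error is at most $\varepsilon/4$.
\end{proof}

\section{Construction of the matching measures}\label{app:measures}

\begin{proof}[Proof of Lemma~\ref{lem:measures}]
For $b\in\{0,1\}$, let $\vartheta_b$ have the probability density
\[
\bigl(1-(-1)^b\cos(4K\vartheta)\bigr)J_K(\vartheta)
\]
on $[-\pi,\pi]$. Put $v_b=K\sin\vartheta_b$. These variables are symmetric, and \eqref{eq:jackson} gives $\E v_b^2\le C$. The difference of the two densities contains only frequencies of modulus greater than $2K$. So the moments agree up to order $2K$.

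Write $\widehat J(j)=\int J_K(\vartheta)\cos(j\vartheta)\dd\vartheta\ge0$. For $k\ge1$,
\[
\E\cos(2k\vartheta_1)-\E\cos(2k\vartheta_0)=\widehat J(2k-4K).
\]
This vanishes unless $K<k<3K$. Its sum over $k$ is $\pi(J_K(0)+J_K(\pi))\ge K/2$.

Now let $v=K\sin\vartheta$, and use the Fourier series
\[
\abs{\sin\vartheta}=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos(2k\vartheta)}{4k^2-1},\qquad
\log(\sin^2\vartheta)=-2\log(2)-2\sum_{k\ge1}\frac{\cos(2k\vartheta)}{k}.
\]
For $K<k<3K$, the coefficients of $\cos(2k\vartheta)$ in $\abs v$ and in $v^2\log(v^2)$ are, respectively,
\[
-\frac{4K}{\pi(4k^2-1)}\le-\frac1{30K}\qquad\text{and}\qquad\frac{K^2}{k(k^2-1)}\ge\frac1{30K}.
\]
For each function, all contributing terms have the same sign. Hence both differences of expectations have modulus at least $(K/2)/(30K)=1/60$.
\end{proof}

\end{document}
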